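# The limit of iterated random computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal pre-training draws its data by passing noise through a succession of small random networks. We ask which sources this process comes to dominate when the networks have bounded memory, and answer the question for hidden Markov sources. Iterating machines with at most $B$ states dominates such a source, however large, exactly when its output shows no prime period greater than $B$. In particular, two states suffice for every mixing source. In the remaining cases, the regret on $L$ tokens is linear at every fixed depth and $\Theta(\log L)$ in the limit. The construction keeps the vocabulary and the sequence length fixed. It needs six tokens that the source does not use, and coins from which the source's probabilities can be formed. We also show that no model class, bounded or not, makes the iteration converge to a distribution that dominates the universal one.

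## 1 Introduction

A model pre-trained on synthetic data can at best learn the distribution from which the data was drawn. If the task is not yet known, that distribution should give reasonable probability to the output of as many sources as possible.

Bloem [1], building on [2], proposes a cheap way to construct one. Start with noise, pass it through a small random recurrent network, pass the result through another, and so on. He shows that each round dominates the one before, and that enough rounds dominate a time-bounded universal machine. The constant, however, shrinks exponentially with the time bound. On $L$ tokens this guarantees at best a regret linear in $L$, which the noise already achieves.

We therefore ask what the iteration gains. *Can many small random machines take the place of one large one?*

Picture a row of clerks, each with a small memory, each rewriting a stream of tokens for the next. Take an automaton with 100 states and two input letters that generate the alternating group $A_{100}$. If we hand the clerks the letters and ask for the states, the Krohn–Rhodes theorem [3] says that some clerk needs 100 states, however long the row.

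A data generator has an easier job, since it only needs the right output distribution. We show that clerks with one bit of memory each can produce random letters together with the matching states, exactly and forever. The only thing that defeats them is keeping time modulo an odd prime.

Our contributions are the following.

1. We determine which finite-state sources are dominated by iterating $B$-state machines. The criterion depends only on the periodicities visible in the output (Theorem 4.9).
2. We show that every other finite-state source costs $\Theta(\log L)$ bits of regret in the limit, and that the hierarchy of [1] is strict at every level for these machines.
3. We prove the decomposition theorem behind this. In particular, every stationary mixing hidden Markov process is exactly the output of a chain of two-state channels on a fixed vocabulary (Theorem 4.8).
4. We show that the limit never dominates the universal distribution, even for machines with unbounded time and memory (Theorem 4.12).

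## 2 Preliminaries

The vocabulary is $\Gamma=\{0,1\}^k$ with $k\ge3$. The experiments in [1] use $k=8$. Distributions are on infinite token sequences, and $\nu(x)$ is the probability of the prefix $x$. Keeping the first $L$ tokens recovers the fixed-length setting of [1].

The *worst-case regret* of $\nu$ against $\mu$ is the maximum of $\log_2(\mu(x)/\nu(x))$ over $|x|=L$. The *expected regret* is its mean under $\mu$. We say that $\nu$ *dominates* $\mu$ if $\nu\ge c\mu$ for some $c>0$, that is, if the worst-case regret is bounded.

**Machines.** A *machine* has finitely many states, one of them initial. At each step it reads a token, then writes a token and changes state, possibly at random. A *cascade* of depth $n$ is a chain of $n$ machines, each reading the output of the previous one and using independent randomness.

Let $R$ be either the dyadic rationals or a subfield of $\mathbb R$. In the *dyadic case* a *coin* is fair. In the *field case* it may have any bias in $R$. Let $C_B$, for $B\ge2$, be the class of machines with at most $B$ states that toss one coin of fixed bias per step and are otherwise deterministic. In the dyadic case this class is finite.

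**Iteration.** For countable $R$, fix any prior that is positive on all of $C_B$. Let $m^0$ be uniform noise, and let $m^{n+1}$ be the result of passing a sample of $m^n$ through a machine drawn from the prior. We model the buffer of [1] by
$$m^{\rm mix}=\sum_n(1-\gamma)\gamma^n m^n,\qquad 0<\gamma<1 .$$

Some machines write a constant token, which makes all earlier machines irrelevant. Counting back from the end of the cascade, we meet one after a geometrically distributed number of draws. Hence $m^n$ converges in total variation to a limit $m^\infty$. Both $m^{\rm mix}$ and $m^\infty$ are mixtures of cascades whose depth has an exponential tail.

**Sources.** A *source* is a finite hidden Markov model over an alphabet $\Sigma\subset\Gamma$ with $|\Sigma|\le|\Gamma|-6$. The entry $M_a(q,q')\in R$ is the probability of emitting $a$ and moving from $q$ to $q'$. Put $P=\sum_aM_a$, and let $M_x$ be the product of the matrices along the word $x$. For a row vector $\alpha$, write $\mu[\alpha](x)=\alpha M_x\mathbf 1$. We identify states with unit vectors. The law of the source is $\mu=\mu[q_0]$, and every state is assumed reachable from $q_0$.

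For a prime $p$ and a word $w$, let $\omega=e^{2\pi i/p}$ and
$$\Phi_L=\frac1L\sum_{t=0}^{L-1}\omega^t\,\mathbf 1[x_{t+1}\cdots x_{t+|w|}=w].$$
We say that $\mu$ *counts modulo $p$* if, for some $w$, with positive probability $\Phi_L$ does not tend to zero. Let $B(\mu)$ be the largest such prime, or $2$ if there is none. Lemma 4.1 shows that it is finite. A stationary mixing process counts modulo no prime.

## 3 Related work

**Cascade decompositions.** Krohn and Rhodes [3] decompose every automaton into flip-flops and simple groups, and show that the groups cannot be avoided. Maler [4] and Carlsson and Yu [5] give probabilistic versions, in which the group components remain.

Portillo and Soler-Toscano [6] ask when a feedforward network of small units lumps onto a given Markov chain. For reversible deterministic dynamics they state the criterion that no cycle length has a prime factor above the size of the units. With noise they obtain existence in special cases. They also prove that $\log_2(1/\varepsilon)+1$ binary units are needed when a cycle whose length is not a power of two is left with probability $\varepsilon$. Our lower bound is a relative of theirs, but allows the period to be hidden and its statistical trace to be arbitrarily faint. We ask only for the right output law, which is weaker than lumping.

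**Sampling versus computing.** Sampling input–output pairs can be easier than computing outputs [7]. The closest result is due to Zhang et al. [8, Lemma 3.5]. They re-encode blocks of fair bits so that the run of any automaton is obtained from a group-free one, and deduce exact sampling in $\mathsf{AC}^0$. The idea of removing groups by recoupling blocks, which we use in Lemma 4.3, thus appears there. In their circuit model, block boundaries and extra wires are free. Here neither is, and the answer is decided by which block lengths are needed and which can be had.

**Hidden Markov models.** Lemma 4.2 belongs to the realization theory of Dharmadhikari and Heller, surveyed in [9]. We claim no priority for it over the reals, and give a proof that keeps the probabilities in $R$.

**Stationary priors.** Müller [10] shows that a random walk on universal computers has no stationary distribution. Theorem 4.12 concerns walks on strings, which may well have one.

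## 4 In theory

The argument has four steps. First, we remove any period of the hidden chain that is not visible in the output. Second, we sample the source in blocks, using two-state machines on a large alphabet. Third, we fit these machines into the vocabulary, given a clock that marks the blocks. Fourth, we find the cost of a clock.

### 4.1 Visible periods

Consider a recurrent class of $P$ with period $H$ and cyclic classes $Z_j$, $j\in\mathbb Z/H$. Let $\pi_j$ be its stationary distribution conditioned on $Z_j$, and put $\mu_j=\mu[\pi_j]$. Dropping the first token turns $\mu_j$ into $\mu_{j+1}$. So there is a divisor $D$ of $H$ such that $\mu_i=\mu_j$ exactly when $i\equiv j \pmod D$. We call $D$ the *visible period* of the class.

**Lemma 4.1.** *A source counts modulo $p$ if and only if $p$ divides the visible period of some recurrent class. In that case there are $w$ and $\delta>0$ such that $\mu(|\Phi_L|\ge\delta)\ge\delta$ for all large $L$.*

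*Proof.* The chain almost surely enters a recurrent class, and each class is entered with positive probability. From then on its state at time $t$ lies in $Z_{t+j}$ for some fixed $j$. The ergodic theorem, applied along each residue class modulo $pH$, gives
$$\Phi_L\to\frac1{pH}\sum_{t<pH}\omega^t\mu_{t+j}(w).$$
This sum is unchanged on multiplication by $\omega^D$, so it vanishes if $p\nmid D$.

If $p\mid D$, the limit is $\omega^{-j}D^{-1}\sum_{t<D}\omega^t\mu_t(w)$. The measures $\mu_0,\dots,\mu_{D-1}$ are distinct and ergodic for the $H$-th power of the shift. They are therefore mutually singular, and so linearly independent. Hence the limit is nonzero for some $w$. ∎

**Lemma 4.2.** *Every source has a representation over $R$ in which no recurrent class has a period with a prime factor above $B(\mu)$. If the source is irreducible, so is the new representation.*

*Proof.* By Lemma 4.1 it suffices to take a class with $D<H$ and make its period divide $D$. We do so by finding a way to change phase unobserved.

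Fix $q\in Z_0$. Then $\mu[q]\le\mu_0/\pi_0(q)=\mu_D/\pi_0(q)$. The Blackwell–Dubins theorem [11] states that if $\nu\ll\nu'$, then for $\nu$-almost every $x$ the two conditional laws of the future given $x_{1:t}$ approach each other in total variation. Apply it to $\mu[q]$ and $\mu_D$, and fix such an $x$ whose prefixes all have positive probability under $\mu[q]$.

The conditional laws are $\mu[\alpha_t]$ and $\mu[\alpha'_t]$, where $\alpha_t$ and $\alpha'_t$ are the normalizations of $qM_{x_{1:t}}$ and $\pi_DM_{x_{1:t}}$. Along a subsequence of multiples of $H$, these vectors converge to distributions $\alpha$ on $Z_0$ and $\alpha'$ on $Z_D$ with
$$\mu[\alpha]=\mu[\alpha'].\tag{1}$$
Choose $u=x_{1:t}$ far enough along the subsequence that $qM_u$ is positive on the support of $\alpha$.

Condition (1) is a homogeneous linear system over the fraction field of $R$. Among its solutions that vanish outside the two supports, those over this field are dense. After perturbing and rescaling, we may assume that $\alpha,\alpha'$ are nonzero, nonnegative, have entries in $R$, and satisfy $\alpha\le qM_u$. By (1) they have the same total mass.

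Now modify the state $q$. With probability $1/2$ it takes an ordinary step. Otherwise it draws a word $w\in\Sigma^{t}$ and a state $q'$ with probability
$$M_w(q,q')+\mathbf 1[w=u]\,(\alpha'-\alpha)(q'),$$
and emits $w$ along a path of new states ending in $q'$.

By induction on length, every old state gives every word the same probability as before. Indeed, the correction term contributes nothing to words of length at most $t$, since the masses agree, and nothing to longer words, by (1).

The enlarged class is recurrent and contains all its old cycles. It also contains a cycle of length $-D$ modulo $H$: follow $u$ from $q$ into $Z_D$ and return by old transitions. Its period therefore divides $D$. ∎

### 4.2 Sampling with two states

A *block program* works on an infinite sequence of letters from a finite set $A$, initially constant. It performs finitely many instructions of two kinds.

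- A *map* applies a stochastic matrix on $A$ to each letter independently.
- A *scan* passes the sequence through a deterministic two-state machine on $A$.

Finally it *emits*: each letter is independently replaced by a random word in $\Sigma^b$, whose law depends on the letter. All probabilities lie in $R$.

**Lemma 4.3.** *Let $H$ be a common multiple of the periods of the recurrent classes. For every sufficiently large $b=2^jH$, there are finitely many block programs such that the sum of their output laws dominates $\mu$. They have $O(b^2)$ letters, and in the dyadic case their probabilities are multiples of $2^{-\ell}$ with $\ell=O(b)$. If $q_0$ is recurrent, one such program has output law exactly $\mu$.*

*Proof.* Let $T$ be the set of transient states. Observed every $b$ steps, any path of the chain stays in $T\cup Z$ for some cyclic class $Z$. For each $Z$ with $q_0\in T\cup Z$ we build a program for these paths. It draws a label $\xi_i$ for block $i$, sets $q_i=F_{\xi_i}(q_{i-1})$, and emits a word from a distribution $\kappa(\cdot\mid q_{i-1},\xi_i)$. The point is to make each $F_\xi$ take at most two values.

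*Steps within $Z$.* Write $Z=\{1,\dots,N\}$ and $s_q(i)=\sum_{i'\le i}P^b(q,i')$ for $q\in Z$. As $b$ grows, the rows of $P^b$ on $Z$ converge to one strictly positive distribution. So for large $b$,
$$\max_qs_q(i)<\min_qs_q(i+1)\qquad(0\le i<N).$$
For $U\in[0,1)$, put $F_U(q)=i$ when $s_q(i-1)\le U<s_q(i)$. If $F_U(q)=i$ and $F_U(q')\ge i+2$, then $s_{q'}(i+1)\le U<s_q(i)$, which is impossible. Thus $F_U$ takes at most two values.

Cut $[0,1)$ into cells at all the points $s_q(i)$. In the dyadic case, cut each cell further according to the binary expansion of its length, so that all lengths are powers of two. There are $O(b)$ cells, and on each cell $\xi$ the map $F_U$ is a fixed map $F_\xi$.

Divide $[s_q(q'-1),s_q(q'))$ into intervals $I(q,w,q')$ of length $M_w(q,q')$, for $w\in\Sigma^b$. Draw $\xi$ with probability $|\xi|$ and let
$$\kappa(w\mid q,\xi)=|\xi\cap I(q,w,F_\xi(q))|\,/\,|\xi| .$$
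From $q$, this emits $w$ and moves to $q'$ with probability exactly $M_w(q,q')$. In the dyadic case we have divided only by powers of two.

*Steps from $T$.* Fix a power of two $\varepsilon$ and a distribution on $T\cup Z$ whose probabilities are all positive multiples of $\varepsilon$. Take $b$ so large that $P^b(q,q')\le\varepsilon$ for all $q,q'\in T$. While the state is transient, the label is a state $V$ drawn from this distribution, and $F_V$ is the constant map to $V$.

Let $\kappa(w\mid q,V)$ be $M_w(q,V)/\varepsilon$ if $V\in T$ and $M_w(q,V)$ if $V\in Z$, and put the remaining mass on a fixed word. Every step within $T$ now has at least its true probability. The single step into $Z$ has at least $\varepsilon$ times its true probability. Summing over paths and over $Z$, the output laws add up to at least $\varepsilon\mu$. If $q_0\in Z$, nothing is lost.

*The program.* A map draws a cell and a state $V_i$ for every block. A scan remembers whether any of $q_0,V_1,\dots,V_{i-1}$ lies in $Z$, and selects $\xi_i$ accordingly. Further scans copy $\xi_{i-1}$ into letter $i$, one bit each. Their initial states encode the label $\xi_0=q_0$.

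Write the image of $F_\xi$ as $\{e_0(\xi),e_1(\xi)\}$. Then $q_i=e_{z_i}(\xi_i)$, where $z_i$ is the least bit satisfying
$$e_{z_i}(\xi_i)=F_{\xi_i}\big(e_{z_{i-1}}(\xi_{i-1})\big).$$
One scan with state $z_{i-1}$ therefore turns $(\xi_{i-1},\xi_i)$ into $(q_{i-1},\xi_i)$. We then emit according to $\kappa$. A letter holds at most two labels, so $O(b^2)$ letters suffice. ∎

### 4.3 A fixed vocabulary

Call the last bit of a token its *flag*. Reserve three values of the other $k-1$ bits, and call them the *symbols* $\mathtt 0$, $\mathtt 1$ and $\#$. The first two are *digits*. This reserves six tokens, and we call the rest *ordinary*. Only reserved tokens count as flagged, and a bare symbol denotes its unflagged token.

A last machine can permute the tokens, so we may assume that $\Sigma$ consists of ordinary tokens. The *clock* of period $b$ is the sequence $(\mathtt 0^{b-1}\#)^\infty$.

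**Lemma 4.4.** *Suppose a block program has at most $2^{b-5}$ letters and, in the dyadic case, $\ell\le2^{b-5}$. Then some cascade over $C_2$, reading the clock of period $b$, writes a fixed number $d$ of tokens followed by a sample from the program.*

*Proof.* We use two kinds of local operation, both chosen to leave ordinary tokens unchanged.

A *look-back* rewrites each token as a function of itself and one yes/no property of its predecessor. This is a two-state machine. We initialize it as if the sequence were preceded by an ordinary token.

A *look-ahead* rewrites each token as a function of itself and the last bit of its successor. To perform it, delay each of the first $k-1$ bits by one step, using $k-1$ two-state machines. At time $t+1$, a further machine sees those bits of token $t$ and the last bit of token $t+1$, and it remembers the last bit of token $t$. It can thus write the result one step late. With suitable initial states, the extra token at the front is ordinary.

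A *working word* consists of $b-1$ digits followed by $\#$. Between the routines below, the sequence is a prefix of ordinary tokens followed by blocks, each a working word or a word in $\Sigma^b$. Working words begin exactly at the digits whose predecessor is not a digit.

*Rewriting.* Let $u$ be a working word and $v$ any block. The following routine replaces each block $u$ by $v$, either always or subject to an independent coin.

1. Flag the first token of each working word if it is $u_1$.
2. For $i=2,\dots,b$, let a reserved token be flagged exactly if its symbol is $u_i$ and its predecessor was a flagged digit.
3. If there is a coin, keep each flag only when the coin shows heads.
4. Repeat $b-1$ times: give each digit the flag of its successor, and unflag each $\#$.
5. For $i=1,\dots,b$, replace each flagged token by $v_i$, and flag each token whose predecessor was a flagged digit.

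After step 2 the flags mark the ends of the blocks equal to $u$. Step 4 moves the surviving flags to the starts of their blocks, and step 5 overwrites those blocks. Step 3 is a one-state machine, step 4 consists of look-aheads, and the rest are look-backs.

*Maps and emission.* Identify $A$ with a set of digit strings of length $b-5$, the initial letter being all zeros. Store $a$ as $\bar a=\mathtt{000}\,a\,\mathtt 0\#$, so that the clock is the initial sequence.

We need to send $\bar a$ to a random target. In the field case, rewrite it to each target in turn, with the conditional probability of that target given that no earlier one was chosen.

In the dyadic case, list the targets with multiplicity, $2^\ell$ in all. Put $y_0=\bar a$ and take distinct working words $y_1,\dots,y_\ell$ of the form $\mathtt{111}\cdots\mathtt 1\#$. We distribute $y_i$ uniformly over a list of $2^{\ell-i}$ targets recursively. Rewrite $y_i$ to $y_{i+1}$ with a fair coin, and distribute $y_{i+1}$ over the first half of the list. Then rewrite the remaining $y_i$ to $y_{i+1}$, and distribute it over the second half. For $i=\ell$, rewrite to the single target.

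Doing this for every $a$, with targets in $\Sigma^b$, performs the emission. For a map, use targets $\mathtt{000}\,a'\,\mathtt 1\#$, and rewrite these to $\overline{a'}$ once every $a$ has been treated.

*Scans.* On the letter $a$, a scan updates its state by $z\mapsto(z\wedge r_a)\oplus s_a$ for some bits $r_a,s_a$. Rewrite each $\bar a$ to $\mathtt 0\,r_as_a\,a\,\mathtt 1\#$.

Two look-backs put a flag on the second token of each block. A third leaves a token flagged exactly if it was a flagged $\mathtt 0$, or is a $\mathtt 1$ whose predecessor was flagged. A flagged $\mathtt 0$ now means "reset" and a flagged $\mathtt 1$ means "toggle".

A two-state machine, started in the initial state of the scan, obeys these commands. It also writes its state into the flag of each reserved token. The first token of each block then carries the state $z$ in which the scan reaches that block. A look-back copies this flag into the first digit and clears all flags. Finally, rewrite each $z\,r_as_a\,a\,\mathtt 1\#$ to the stored form of the scan's output on $(z,a)$. ∎

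### 4.4 Counting

It remains to supply the clock.

**Lemma 4.5.** *If no prime factor of $b\ge2$ exceeds $B$, a cascade over $C_B$ writes the clock of period $b$. For every $b\ge2$ and $r\ge1$, a cascade of $r+1$ deterministic machines in $C_2$ writes its first $\lfloor 2^r/b\rfloor$ tokens. Both cascades ignore their input.*

*Proof.* For the first claim, write $\#^\infty$. For each prime factor $p$ of $b$, with multiplicity, apply the $p$-state machine that keeps every $p$-th $\#$ and turns the others into $\mathtt 0$.

For the second, write $\mathtt 0^\infty$ and let $r$ machines hold the bits of a register, initially zero, to which $a=\lceil2^r/b\rceil$ is added at every step. Each machine adds its own bit of $a$ and the incoming carry, and passes on its carry as $\mathtt 0$ or $\#$. In the first $t$ steps the last machine writes $\lfloor ta/2^r\rfloor$ carries. For $t\le2^r/b$ we have $0\le ta/2^r-t/b<1/b$, so this number is $\lfloor t/b\rfloor$. ∎

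Randomness might have allowed a much shorter cascade, since a Markov chain with $2^n$ states can retain information for a time doubly exponential in $n$. The next two lemmas show that it cannot retain the time modulo $p$ for that long when it is a cascade. They hold for arbitrary transition probabilities, and $\|\cdot\|$ denotes the maximum norm.

**Lemma 4.6.** *Let $p>B$ be prime. Feed i.i.d. tokens to a cascade of $n$ machines with at most $B$ states each, and let $P_n$ be the transition matrix of their joint state. There is a $K$, depending only on $p$, such that*
$$\|f\|\le K^{n+1}\|f-\zeta P_nf\|$$
*for every complex function $f$ and every $p$-th root of unity $\zeta\ne1$.*

*Proof.* Put $\eta=(1-\cos(\pi/p))/p$ and $K=10p/\eta^2$. For $n=0$ there is one state, and $|1-\zeta|\ge1/p$.

For $n\ge1$, write the joint state as $X_t=(Y_t,S_t)$, where $S_t$ is the state of the last machine. Then $Y_t$ is a Markov chain with matrix $P_{n-1}$. Scale $f$ and choose $X_0$ so that $\|f\|=f(X_0)=1$. Let $\varepsilon=\|f-\zeta P_nf\|$ and
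$$h_t(y)=\max_s\operatorname{Re}\big(\zeta^tf(y,s)\big).$$
Since $\|f-(\zeta P_n)^tf\|\le t\varepsilon$, we have
$$\mathbb E\,h_t(Y_t)\ge\operatorname{Re}\mathbb E\,\zeta^tf(X_t)\ge1-t\varepsilon.\tag{2}$$

For fixed $y$ and $s$, at most one residue $t$ modulo $p$ has $\operatorname{Re}(\zeta^tf(y,s))>\cos(\pi/p)$. There are fewer than $p$ values of $s$, so some residue has $h_t(y)\le\cos(\pi/p)$. In the Fourier expansion $h_t=\sum_{j<p}\zeta^{jt}g_j$ we therefore have $g_0\le1-\eta$, and $\|g_j\|\le1$ for all $j$.

For $j\neq0$, the function $G=\sum_{t<N}(\zeta^jP_{n-1})^tg_j$ satisfies $\|G-\zeta^jP_{n-1}G\|\le2$. By induction, $\|G\|\le2K^n$. Averaging (2) over $t<N$ gives
$$1-N\varepsilon\le1-\eta+2pK^n/N .$$
Take $N=\lceil4pK^n/\eta\rceil\le5pK^n/\eta$. Then $\varepsilon\ge\eta/(2N)\ge K^{-n-1}$. ∎

**Lemma 4.7.** *In the same setting, from any initial state, the output satisfies*
$$\Pr[|\Phi_L|\ge\delta]\le c_1\exp(-c_2L/K^{2n+2}),$$
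*where $c_1,c_2>0$ depend only on $\delta$ and $|w|$.*

*Proof.* Let $I_t$ be the indicator in $\Phi_L$, and let $g(X_t)$ be its expectation given the first $t$ steps. By Lemma 4.6, the equation $f-\omega P_nf=g$ has a solution with $\|f\|\le\Lambda:=K^{n+1}$. Then
$$L\Phi_L=\sum_{t<L}\omega^t\big(I_t-g(X_t)\big)+\sum_{t<L}\omega^{t+1}\big(f(X_{t+1})-P_nf(X_t)\big)+f(X_0)-\omega^Lf(X_L).$$
Split according to $t$ modulo $|w|$, the first sum consists of $|w|$ martingales with increments at most $1$. The second sum is a martingale with increments at most $2\Lambda$.

If $2\Lambda\le\delta L/3$, the Azuma–Hoeffding inequality for the real and imaginary parts gives the claim. Otherwise $L/\Lambda^2\le6/\delta$, and the claim holds once $c_1$ is large enough. ∎

### 4.5 The limit of the hierarchy

We first obtain a counterpart of the Krohn–Rhodes theorem for sampling, in which prime numbers take the place of simple groups.

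**Theorem 4.8.** *Let $\mu$ be an irreducible source, started in any one state or in its stationary distribution. Then $\mu$ is exactly the output on noise of a cascade over $C_B$, with a random joint initial state, if and only if $B\ge B(\mu)$.*

*Proof.* Necessity follows from Lemmas 4.1 and 4.7.

For sufficiency, apply Lemma 4.2 and let $H$ be the resulting period. No prime factor of $b=2^jH$ exceeds $B$. For large $j$, the program of Lemma 4.3 meets the size conditions of Lemma 4.4, and Lemma 4.5 supplies the clock. The resulting cascade writes $d$ tokens and then a sample of $\mu$. Started from the law of its joint state after $d$ steps, it writes $\mu$ itself.

For the stationary law, draw $q_0$ from $\pi_0$, which affects only initial states. Then skip a further number of steps, uniform in $\{0,\dots,H-1\}$. ∎

Taking $R=\mathbb R$ shows that two-state channels generate every stationary mixing hidden Markov process over $\Sigma$. We can now answer our question.

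**Theorem 4.9.** *Let $R$ be countable, let $\mu$ be any source, and iterate the class $C_B$.*

*(a) If $B\ge B(\mu)$, there are $n_0$ and $c>0$ such that $m^n\ge c\mu$ for all $n\ge n_0$. In particular, $m^{\rm mix}$ and $m^\infty$ dominate $\mu$.*

*(b) If $B<B(\mu)$, the regret of each $m^n$ is $\Theta(L)$, and the regret of $m^{\rm mix}$ and of $m^\infty$ is $\Theta(\log L)$. This holds for both expected and worst-case regret.*

*Proof.* Apply Lemma 4.2, let $H$ be the least common multiple of the resulting periods, and fix a large $b=2^jH$. For the upper bounds, it suffices to treat each output law $\nu$ from Lemma 4.3.

(a) Lemmas 4.4 and 4.5 give a cascade of some depth $n_1$ that ignores its input and writes $\nu$ after $d$ tokens. So $\nu$ is a mixture of the laws $\nu_s$ obtained by starting this cascade in the joint states $s$.

Let $\beta>0$ be the least prior probability of any machine in the cascade, with any initial state. For each $s$ and $n\ge n_1$, the last $n_1$ machines drawn form this cascade, started in $s$, with probability at least $\beta^{n_1}$. Hence
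$$m^n(x)\ge\beta^{n_1}\max_s\nu_s(x)\ge\beta^{n_1}\nu(x).\tag{3}$$

(b) *Upper bounds.* The identity machine shows that $m^n$ dominates uniform noise, so its regret is $O(L)$.

Next, use the second clock of Lemma 4.5 with $r=\lceil\log_2(b(L+d))\rceil$. The first $L+d$ output tokens have the same law as with a perfect clock. The machines come from a finite set that does not depend on $L$. So (3) holds for $|x|=L$, with fixed $\beta$ and $n_1=\log_2L+O(1)$. Both $m^{\rm mix}(x)$ and $m^\infty(x)$ are therefore at least $(\gamma\beta)^{n_1}\nu(x)=L^{-O(1)}\nu(x)$.

*Lower bounds.* Let $p=B(\mu)$, take $w$ and $\delta$ from Lemma 4.1, and let $E$ be the event $|\Phi_L|\ge\delta$. By the data processing inequality, for large $L$ the expected regret of any distribution $m$ on $L+|w|$ tokens is at least
$$\delta\log_2\frac1{m(E)}-1.$$

For fixed $n$, Lemma 4.7 gives $m^n(E)=e^{-\Omega(L)}$. In $m^{\rm mix}$ and $m^\infty$, the cascades with $K^{2n+2}\le\sqrt L$ give $E$ probability at most $c_1e^{-c_2\sqrt L}$. The other cascades have depth $\Omega(\log L)$, and so total weight $L^{-\Omega(1)}$. ∎

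Bloem notes that the hierarchy might stop growing at some finite level. For bounded machines it does not.

**Corollary 4.10.** *For every $B\ge2$ and every $n$, $m^n$ does not dominate $m^{n+1}$.*

*Proof.* If $m^{n+1}\le c\,m^n$, then applying further random machines gives $m^{n+i}\le c^im^n$. By Theorem 4.9(a), $m^n$ gives positive probability to the clock of period $2^j$, for every $j$. So does one of the countably many cascades of depth $n$.

View this cascade as a hidden Markov model. As in Lemma 4.1, word frequencies along residue classes show that it has a recurrent class whose laws $\mu_i$ are the shifts of the clock. Its visible period is $2^j$, so $2^j\le B^n$. This fails for large $j$. ∎

A fixed finite class also comes close to sources whose probabilities it cannot express.

**Corollary 4.11.** *Iterate the two-state machines with fair coins. Against any source with arbitrary real probabilities, $m^{\rm mix}$ and $m^\infty$ have worst-case regret $O(\log L)$.*

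*Proof.* Build the cascades for $R=\mathbb R$. They contain a fixed number of rewrites $u\to v$ with a bias $\theta\in(0,1)$. Replace each as follows. Rewrite $u$ to an unused working word. For each of the first $\lceil\log_2L\rceil$ binary digits of $\theta$, rewrite that word with a fair coin, to $v$ if the digit is $1$ and to $u$ otherwise. Return what remains to $u$.

This changes $\theta$ by at most $1/L$. The first $L$ tokens of the sample depend on $O(L)$ of these decisions, so their probability falls by at most a constant factor. The depth and the delay $d$ grow by $O(\log L)$. Now use the clock from the proof of Theorem 4.9(b) and apply (3). ∎

### 4.6 Unbounded machines

It is suggested in [1] that machines with unbounded time and memory would be needed for the limit to dominate the universal distribution $\mathbf m$. We show that they do not suffice either.

Here we use the general setting of [1]. The iteration is a Markov chain on finite binary strings, with a computable initial distribution $m^0$. Its transitions come from any enumerable class of Turing machines with a computable prior, so their probabilities are lower semicomputable. A machine that fails to halt sends the chain to an extra absorbing state. The average
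$$\pi(x)=\lim_N\frac1N\sum_{n<N}m^n(x)$$
always exists, and equals $\lim_nm^n(x)$ whenever that limit exists.

**Theorem 4.12.** *The limit $\pi$ does not dominate $\mathbf m$.*

*Proof.* Suppose it does. Then no algorithm can, given $j$, find a string $x_j$ with $\pi(x_j)<2^{-j}$, since such strings would have $\mathbf m(x_j)=\Omega(j^{-2})$.

As $\pi$ is positive everywhere, every string is positive recurrent. So each communicating class $Z$ is closed. If $\tau_x$ is the mean return time of $x\in Z$, then
$$\pi(x)=m^0(Z)/\tau_x,\qquad\sum_{x\in Z}1/\tau_x=1 .$$
The number $\tau_x$ is a sum over first-return paths, so it is lower semicomputable. If it were unbounded, we could search for an $x$ with $\tau_x>2^j$. Hence it is bounded, and so are the sizes of the classes.

Let $s$ be the largest size shared by infinitely many classes, and let $F$ be the finite union of the larger classes. Communication is an enumerable relation, so we can enumerate the sets of $s$ mutually communicating strings outside $F$. These are exactly the classes of size $s$. Their masses under $m^0$ are computable and tend to zero. We can thus find one of mass below $2^{-j}$, a contradiction. ∎

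## 5 In practice

An autoregressive LSTM at finite precision is a machine in our sense, once its previous output is included in its state. The lower bounds use only the number of states. Every such architecture therefore has sources that its iteration on noise does not dominate. This remains true if, as in [1], some initial sequences are constant, since a constant sequence is i.i.d. The upper bounds hold for any class whose prior is positive on $C_B$.

Two of the benchmarks in [1] illustrate the criterion. The source `bitsflip` repeatedly writes six random bits and their reversal. Adjacent tokens are certain to agree at exactly one of its twelve phases, so its visible period is 12, and three states are necessary and sufficient. The source `bits` writes a delimiter at every 31st position, so it needs exactly 31 states. The 100-state walk of the introduction needs only two.

Since clocks are the only obstacle, they can be supplied when the buffer is initialized.

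**Corollary 5.1.** *If $m^0$ gives positive probability to every periodic sequence, then $m^{\rm mix}$ over $C_2$ dominates every source with probabilities in $R$.*

*Proof.* Start each cascade of Lemma 4.4 from its state after $d$ steps, and feed it the clock shifted by $d$. This input has positive probability. The argument for (3) then applies with $n$ equal to the depth of the cascade. ∎

## 6 Discussion

For generating finite-state data, the number of iterations can replace the size of the machines almost completely. The size that remains necessary is the largest prime period visible in the data, and falling short of it costs a logarithmic number of bits.

### 6.1 Limitations and future work

**Constants.** Our cascades can have depth exponential in the block length, which grows with the mixing time of the source. The results are asymptotic and do not explain the experiments of [1], whose networks have far more than 31 states. We have not modelled the seed tokens used there, or checked that the initialization realizes all of $C_2$.

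**Spare tokens.** With 256 tokens, the upper bounds cover sources on any 250 of them. We do not know whether spare tokens can be avoided altogether.

**Lumping.** Our cascades choose each block before writing it, so their state anticipates the output. They do not settle the existence questions for lumpings left open in [6].
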